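# Storage Capacity and Critical Group Lasso Penalty of Ridge Polynomial Neural Networks With High-Dimensional Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The Group Lasso penalty is applied to ridge polynomial neural networks (RPNNs) to obtain small networks that generalize well. Convergence theorems do not tell how small the network can be, or how large the penalty must be. We answer both questions for $A$ Gaussian inputs in dimension $n\to\infty$. First, suppose that the order satisfies $k\to\infty$ and $k=o(n)$. With high probability, an RPNN with $W$ weights stores *every* labeling of $(1-\varepsilon)W\log_2k$ inputs, while it stores almost no labeling of $(1+\varepsilon)W\log_2k$ inputs. Second, suppose that $\kappa=A/n\to\infty$, $\kappa\le n^2$ and $k\ge\sqrt\kappa$, with tanh output and squared error. The least penalty needed to memorize random labels then has order $\kappa/\ln^{3/2}\kappa$, and the regularization coefficient has the critical scale $\lambda_*=n\ln^{3/2}\kappa$. Above a constant multiple of $\lambda_*$, global minimizers satisfy an oracle inequality. Between $n$ and a smaller multiple of $\lambda_*$, they overfit noisy binary labels, and their generalization error stays bounded away from zero. The same holds for the smoothing Group Lasso with smoothing parameter at most $k^{-2}$.

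**INDEX TERMS** Generalization, Group Lasso, ridge polynomial neural network, storage capacity, VC dimension.

## I. INTRODUCTION

A pi-sigma neural network (PSNN) multiplies affine functions of its input [1]. A ridge polynomial neural network (RPNN) adds PSNNs of orders $1,\dots,k$, and these sums are universal approximators [2]. Yu and Chen [3] studied the convergence of penalized gradient training for RPNNs. Fan, Peng, Li and Lin [4] proposed a smoothing version of the Group Lasso penalty [5] for pruning them, and gave monotonicity and convergence theorems.

The purpose of the penalty in [4] is to obtain a compact network with good generalization. Convergence to a stationary point leaves this purpose unexamined. One needs to know how many samples a network of given size can fit, and which regularization coefficients prevent it from fitting noise.

For a perceptron, Cover [6] showed that each weight stores two random labels, but only one if every labeling must be stored. Mitchison and Durbin [7] gave logarithmic upper bounds per weight for multilayer machines. The nonrigorous replica method predicts that the tree parity machine, a product of $k$ signs, attains $\log_2k$ random labels per weight [8]. It predicts bounded capacity per weight for wide tree committee machines with the usual smooth activations [9].

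Superlinear Vapnik–Chervonenkis (VC) dimensions are known for threshold networks [10], piecewise polynomial networks [11] and unions of half-spaces [12]. Schmitt [13] gave bounds for multiplicative networks. These lower bounds use specially chosen inputs and do not give the leading constant for an RPNN. Generalization bounds in terms of weight size were developed for sigmoid networks by Bartlett [14]. To our knowledge, neither the capacity of the RPNN nor its critical penalty has been determined.

An RPNN differs from a parity machine because its sign depends on the magnitudes of its products. These vary exponentially, so one product can erase what the others store. Controlling them leads to three results for high-dimensional Gaussian inputs.

(i) For $k\to\infty$ and $k=o(n)$, each weight stores $(1+o(1))\log_2k$ labels, even if the labels are chosen adversarially after the inputs are drawn. Thus the capacity for random labels, the capacity for all labelings and the VC dimension agree to leading order.

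(ii) For $\kappa=A/n\to\infty$, we bound the generalization error in terms of the penalty, uniformly in the order. If also $\kappa\le n^2$ and $k\ge\sqrt\kappa$, memorizing random labels costs a penalty of order exactly $\kappa/\ln^{3/2}\kappa$. A single PSNN needs at least order $\kappa/\ln\kappa$, so the exponent $3/2$ comes from the sum of products.

(iii) In the latter range, global minimizers pass from overfitting to an oracle inequality at a regularization coefficient of order $n\ln^{3/2}\kappa$.

The counting bounds use standard tools [15]–[17]. The main work is the matching construction, which adapts three known ideas. Nearly uncorrelated functions are split evenly by a random input, as in statistical query bounds [18]. Additive offsets can balance a partition [19]. A thin slab can isolate a group of samples [20].

Section II describes the networks, and Section III the penalized error. Section IV states the theorems, Section V gives two examples, and Section VI concludes. All proofs are in the Appendix.

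## II. NETWORK STRUCTURE DESCRIPTION

### A. PI-SIGMA NEURAL NETWORK (PSNN)

Write an input as $x=(1,\xi)$ with $\xi\in\mathbb R^n$. A PSNN of order $i$ has $i$ summing units with weight vectors $w_{ij}\in\mathbb R^{n+1}$. Its product unit computes

$$P_i(x)=\prod_{j=1}^i\langle w_{ij},x\rangle. \tag{II.1}$$

### B. RIDGE POLYNOMIAL NEURAL NETWORK (RPNN)

An RPNN of order $k$ has output $g(f_w(x))$, where

$$f_w=\sum_{i=1}^kP_i,\qquad g=\tanh. \tag{II.2}$$

We call $P_i$ the $i$th *block*. The number of weights is $W=(n+1)k(k+1)/2$.

A labeling $(O^a)\in\{-1,1\}^A$ of inputs $x^1,\dots,x^A$ is *stored* if some $w$ satisfies $O^af_w(x^a)>0$ for all $a$. The VC dimension is the largest size of an input set on which every labeling is stored.

## III. GROUP LASSO REGULARIZATION FOR RPNN

### A. THE ORIGINAL AND SMOOTHING ERROR FUNCTIONS

The training error and the Group Lasso penalty are

$$\mathcal L(w)=\frac1{2A}\sum_{a=1}^A\bigl(O^a-g(f_w(x^a))\bigr)^2,\qquad R(w)=\sum_{i=1}^k\sum_{j=1}^i\|w_{ij}\|.$$

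The error function of [4] is

$$E(w)=A\mathcal L(w)+\lambda\sum_{i,j}h(w_{ij}),\qquad\lambda>0. \tag{III.1}$$

Here $h(z)=\|z\|$ for $\|z\|\ge\alpha$, and $h(z)=\|z\|^2/(2\alpha)+\alpha/2$ otherwise. The case $\alpha=0$ is the original Group Lasso. Since $E$ is continuous and coercive, it has a global minimizer.

For random samples, let $F(x)=\mathbb E[O\mid x]$. The generalization error of $w$ and the training error of $F$ are

$$\mathcal G(w)=\frac12\mathbb E_x\bigl(g(f_w(x))-F(x)\bigr)^2,\qquad \mathcal L_0=\frac1{2A}\sum_a\bigl(O^a-F(x^a)\bigr)^2.$$

### B. THE PRUNING RULE

Put

$$\kappa=A/n,\qquad L=\ln\kappa,\qquad\lambda_*=nL^{3/2},\qquad\rho_i=\frac1i\sum_j\|w_{ij}\|.$$

Call block $i$ *light* if $i>2L$ and $\rho_i\le1/(20\sqrt L)$. Let $\bar w$ be obtained by setting all light blocks to zero, and let $K(w)$ count the summing units in the other blocks. For $L\ge1$,

$$K(w)\le20R(w)\sqrt L+3L^2. \tag{III.2}$$

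## IV. THEOREMS OF CAPACITY AND GENERALIZATION

All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Each theorem uses some of the following assumptions.

*Assumption A1:* The samples $(x^a,O^a)$ are independent and identically distributed, with $\xi^a\sim N(0,I_n)$ and $|O^a|\le1$.

*Assumption A2:* $k\to\infty$ and $k/n\to0$.

*Assumption A3:* $\kappa\to\infty$ and $0\le\alpha\le k^{-2}$.

*Assumption A4:* $\kappa\le n^2$ and $k\ge\sqrt\kappa$.

The constants $c,C_1,C_2$ below are positive and absolute.

**Theorem 1:** *Assume A1 and A2, and fix $\varepsilon\in(0,1)$.*

*(i) If $A\le(1-\varepsilon)W\log_2k$, then w.h.p. all $2^A$ labelings of the inputs are stored.*

*(ii) If $A\ge(1+\varepsilon)W\log_2k$ and $k$ is large, then on any inputs the fraction of stored labelings is at most $2^{-\varepsilon A/3}$.*

*In particular, the VC dimension is $(1+o(1))W\log_2k$.*

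**Theorem 2:** *Assume A1 and A3. Then w.h.p. the following hold for all weights $w$ of all orders.*

*(i) Both $|\mathcal L(w)-\mathcal L(\bar w)|$ and $|\mathcal G(w)-\mathcal G(\bar w)|$ are at most $2(R(w)+1)/\kappa$.*

*(ii) $\mathcal G(w)\le2(\mathcal L(w)-\mathcal L_0)+C_1\bigl(R(w)L^{3/2}+L^3\bigr)/\kappa$.*

**Theorem 3:** *Assume A1, A3 and A4. The following hold w.h.p.*

*(i) For every labeling in $\{-1,1\}^A$, some $w$ has $\mathcal L(w)\le\kappa^{-1/7}$ and $R(w)\le C_2\kappa/L^{3/2}$.*

*(ii) If the labels are fair random signs independent of the inputs, every $w$ with $\mathcal L(w)\le1/4$ has $R(w)\ge c\kappa/L^{3/2}$.*

*(iii) If the network in (ii) has only one nonzero block, then $R(w)\ge c\kappa/L$.*

**Theorem 4:** *Assume A1 and A3.*

*(i) Let $\lambda\ge C_1\lambda_*$, and let $w^*$ be any weights of order $k$ not depending on the sample. Then w.h.p. every $w$ with $E(w)\le E(w^*)$, and hence every global minimizer, satisfies*

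$$\mathcal G(w)+\frac\lambda AR(w)\le4\mathcal G(w^*)+\frac{2\lambda}A\bigl(R(w^*)+1\bigr)+\frac{2C_1L^3}\kappa.$$

*(ii) Assume also A4, that $O\in\{-1,1\}$, and that $\mathbb E(O-F(x))^2\ge\nu$ for a fixed $\nu>0$. There is $c_\nu>0$, depending only on $\nu$, such that for $n\le\lambda\le c_\nu\lambda_*$, w.h.p. every global minimizer $w$ satisfies*

$$\mathcal L(w)\le2C_2\frac\lambda{\lambda_*},\qquad\mathcal G(w)\ge c_\nu,\qquad c_\nu\frac\kappa L\le K(w)\le41C_2\frac\kappa L.$$

*Remark:* Theorem 2 applies to every iterate of the gradient method of [4]. Theorem 4(i) applies to every iterate whose error is at most $E(w^*)$. We do not prove that the gradient method reaches this level, or that it finds the weights in Theorems 1 and 3.

## V. ILLUSTRATIVE EXAMPLES

These examples follow from the theorems under A1, A3 and A4. No simulation is involved.

### A. EXAMPLE 1: LEARNING A NOISY RULE

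Let $O\in\{-1,1\}$ and $F=g\circ f_{w^*}$, where $R(w^*)\le R_0$ for a fixed $R_0$. With probability at least $1/2$ we have $\sum_{i,j}|\langle w^*_{ij},x\rangle|\le2R_0$, and then $|f_{w^*}(x)|\le e^{2R_0}$. The noise condition of Theorem 4(ii) therefore holds.

If $C_1\lambda_*\le\lambda=o(A)$, the generalization error of a global minimizer tends to zero in probability, and w.h.p. pruning leaves $O(L^2)$ summing units. If $n\le\lambda\le c_\nu\lambda_*$, then w.h.p. the error is at least $c_\nu$, and the number of remaining units has order $\kappa/L$. A constant factor in $\lambda$ separates these outcomes.

### B. EXAMPLE 2: MEMORIZING RANDOM LABELS

Let the labels be fair random signs independent of the inputs, and take $\lambda=n$. W.h.p. a pruned global minimizer has training error $O(L^{-3/2})$ and $O(\kappa/L)$ summing units. By (A.7) below, every network with training error at most $1/4$ needs at least order $\kappa/L$ units. Thus global minimization followed by pruning gives the smallest possible network, up to a constant factor.

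## VI. CONCLUSION

For Gaussian inputs, an RPNN of order $k\to\infty$ with $k=o(n)$ stores asymptotically $\log_2k$ arbitrary labels per weight. Its blocks can specialize to different Gaussian tails, where weight vectors of norm $O(1/\sqrt{\ln k})$ suffice. Under A3 and A4, these two effects give the critical coefficient $n\ln^{3/2}(A/n)$.

The results are asymptotic. They leave open the capacity when $k$ is not $o(n)$, the leading constant of the critical coefficient, and the generalization error for $\lambda<n$.

## APPENDIX

Inequalities are asserted for sufficiently large $n$. We use standard concentration inequalities. In particular, an $m\times n$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$ [21].

### A. PRELIMINARY LEMMAS

**Lemma 1** [15], [16]: *If $M\ge p$, then $M$ real polynomials of degree at most $d\ge1$ in $p$ variables take at most $(8edM/p)^p$ sign vectors in $\{-1,0,1\}^M$.*

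**Lemma 2** [17, Th. 11.4]: *Assume A1. Consider a class of output functions with values in $[-1,1]$. Let $\mathcal N(u)$ be the supremum, over samples of $A$ inputs, of its empirical $L^1$ covering number at radius $u$. For $t>0$, with probability at least $1-14\mathcal N(t/40)e^{-tA/2568}$, every member satisfies $\mathcal G\le2(\mathcal L-\mathcal L_0)+t$.*

**Lemma 3:** *Under A1, with probability at least $1-e^{-n}$, every set $S$ of $m\ge1$ sample indices and every $u\in\mathbb R^{n+1}$ satisfy*

$$\sum_{a\in S}\langle u,x^a\rangle^2\le24\|u\|^2\bigl(n+m\ln(eA/m)\bigr).$$

*Proof:* Apply the operator norm bound with $t^2=2n+4m\ln(eA/m)$. There are at most $(eA/m)^m$ sets of size $m$, so the total failure probability is at most $e^{-n}\sum_{m\ge1}e^{-m}$. The constant coordinate adds at most $\sqrt m$ to the norm. Finally, $(\sqrt n+2\sqrt m+t)^2\le3(n+4m+t^2)$. □

### B. THE MAIN CONSTRUCTION

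Assume A1 and A2, fix $\varepsilon\in(0,1)$, and put

$$\gamma=\varepsilon/20,\quad N=n-2k,\quad\delta=k^{-\gamma},\quad\omega=e^{-2k^{\gamma/4}},\quad I=\mathbb Z\cap[\gamma k,(1-\gamma)k].$$

Split each input as $\xi=(z,v,\zeta)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^N$.

For $i\in I$, let $\pi$ be the law of an $i\times N$ matrix $U$ with independent $N(0,1/N)$ entries and rows $u_j$. The set $V_0=\{\|U\|_{\rm op}\le2\}$ has $\pi(V_0)\ge1/2$. The next lemma says that a fresh input nearly bisects any subset of $V_0$ that is not too small.

**Lemma 4:** *Let $\theta^2\le\gamma\ln k$, and let $V\subset V_0$ be measurable with $\pi(V)\ge k^{-(1-7\gamma)Ni}$. For standard Gaussian $(v,\zeta)$, define*

$$Y_j=\theta+v_j+\delta\langle u_j,\zeta\rangle,\qquad V^\pm=\Bigl\{U\in V:\ \pm\prod_{j\le i}Y_j>0,\ \min_{j\le i}|Y_j|>\omega\Bigr\}.$$

*With probability at least $1-e^{-k^{\gamma/4}}$, both $\pi(V^+)$ and $\pi(V^-)$ are at least $(1/2-\gamma)\pi(V)$.*

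*Proof:* Put $\tau=k^{-1+4\gamma}$ and $s=\lceil(1-\gamma)i\rceil$. Call $U,U'$ *close at* $\zeta$ if $|\langle u_j-u'_j,\zeta\rangle|\le\tau$ for at least $s$ indices $j$. Let $p(U,U')$ be the probability of this event over $\zeta$.

Fix $U$. Draw $U'\sim\pi$ and independent Gaussian vectors $\zeta_1,\dots,\zeta_m$, where $m=\lceil(1-\gamma)N\rceil$. Given $\zeta_1,\dots,\zeta_l$ and $U'\zeta_1,\dots,U'\zeta_{l-1}$, the coordinates of $U'\zeta_l$ are independent Gaussians of variance

$$\sigma_l^2=\operatorname{dist}\bigl(\zeta_l,\operatorname{span}(\zeta_1,\dots,\zeta_{l-1})\bigr)^2/N.$$

The conditional probability of closeness at $\zeta_l$ is thus at most $2^i(\tau/\sigma_l)^s$.

Given the first $l-1$ steps, $N\sigma_l^2$ is chi-squared with $d=N-l+1\ge\gamma N\ge4i$ degrees of freedom. Hence

$$\mathbb E\sigma_l^{-2i}=\frac{N^i}{(d-2)(d-4)\cdots(d-2i)}\le(2/\gamma)^i,$$

and so $\mathbb E\sigma_l^{-s}\le(2/\gamma)^i$. Multiplying the $m$ conditional bounds gives

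$$\mathbb E_{U'\sim\pi}\,p(U,U')^m\le\bigl((4/\gamma)^ik^{-(1-5\gamma)i}\bigr)^m.$$

Let $\pi_V$ denote $\pi$ conditioned on $V$. Since $\pi(V)^{-1/m}\le k^{(1-6\gamma)i}$, Hölder's inequality yields

$$\mathbb E_{U'\sim\pi_V}\,p(U,U')\le(4k^{-\gamma}/\gamma)^i\le e^{-i}. \tag{A.1}$$

Now let $H=\mathbb E_{U\sim\pi_V}\operatorname{sgn}\prod_jY_j$. Take independent $U,U'\sim\pi_V$ and integrate first over $v$. This gives

$$\mathbb EH^2=\mathbb E_{U,U',\zeta}\prod_{j\le i}(1-2q_j),$$

where $q_j$ is the probability that $-(\theta+v_j)$ lies between $\delta\langle u_j,\zeta\rangle$ and $\delta\langle u'_j,\zeta\rangle$.

By (A.1) and a chi-squared tail bound, outside an event of probability $e^{-i}+2e^{-i/2}$, the matrices are not close at $\zeta$ and $\|U\zeta\|^2,\|U'\zeta\|^2\le16i$. Then at least $\gamma i-32i\delta^2\ge\gamma i/2$ of these intervals lie in $[-1,1]$ and have length greater than $\delta\tau$. The density of $-(\theta+v_j)$ on $[-1,1]$ is at least $k^{-\gamma}/7$. For these indices, $k^{-1+2\gamma}/7\le q_j\le0.8$. Therefore

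$$\mathbb EH^2\le e^{-i}+2e^{-i/2}+\exp(-\gamma^2k^{2\gamma}/14)\le e^{-k^\gamma}.$$

Thus $|H|>\gamma$ has probability at most $\gamma^{-2}e^{-k^\gamma}$. Also, $\pi_V\{\min_j|Y_j|\le\omega\}$ has expectation at most $k\omega$, so it exceeds $\gamma/2$ with probability at most $2k\omega/\gamma$. The two probabilities sum to at most $e^{-k^{\gamma/4}}$. Outside both events, $\pi_V(V^\pm)\ge(1-\gamma)/2-\gamma/2$. □

**Lemma 5:** *Let $A=\lfloor(1-\varepsilon)W\log_2k\rfloor$. W.h.p., for every labeling there is an RPNN $f$ of order at most $(1-\gamma/2)k$ such that:*

*(a) $O^af(x^a)>0$ for all but $2nk^{1-\gamma/12}$ indices;*

*(b) $O^af(x^a)\ge k$ for all but $3k^{-1/3}A$ indices;*

*(c) every weight vector has norm at most $C_\varepsilon/\sqrt{\ln k}$.*

*Proof:* Put $\mu=\sqrt\gamma/4$ and $\Lambda=k^{1-\gamma/7}$. For each $i\in I$ we build a product from the factors

$$Y_{ij}=\mu z_i+v_j+\delta\langle u_{ij},\zeta\rangle,\qquad j\le i,$$

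where the $u_{ij}$ are the rows of a matrix $U_i$. The coordinates $z_i$ will decide which product dominates, and the matrices $U_i$ will decide the signs.

**Step 1: Distributing the samples.** The function $\psi(\theta)=\mathbb E\ln|\theta+v_1|$ is smooth and even. Gaussian integration by parts gives $\psi''=1-\theta\psi'$. Hence, for $\theta>0$,

$$\psi'(\theta)=\int_0^\theta e^{(t^2-\theta^2)/2}\,dt\ge\frac{1-e^{-\theta^2}}\theta\ge\frac12\min(\theta,1/\theta). \tag{A.2}$$

In particular, $\psi(\theta)\ge\ln\theta-O(1)$ for $\theta\ge1$.

Let $p_i=i/\sum_{i'\in I}i'$, so that $p_i\le3/k$. Define scores $s_i=i\psi(\mu z_i)+b_i$ and $s_{\max}=\max_{i\in I}s_i$. The convex function $b\mapsto\mathbb Es_{\max}-\sum p_ib_i$ is invariant under common shifts of the $b_i$ and coercive modulo such shifts. It is differentiable because ties have probability zero. Choose a minimizer $b$. Then

$$\mathbb P(s_i=s_{\max})=p_i.$$

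Choose $s_*$ with $\mathbb P(s_{\max}<s_*)=k^{-1/3}$. We have

$$b_i-s_*\le-i\psi(\mu\sqrt{\ln k}). \tag{A.3}$$

Otherwise $s_i$ would be largest whenever $|z_i|\ge\sqrt{\ln k}$ and all other scores were below $s_*$. These independent events would give $p_i\ge k^{-0.6}k^{-1/3}>3/k$.

Let $S_i$ be the set of samples with $|z_i|\le4\sqrt{\ln k}$ and $s_i\ge s_{\max}-3\Lambda$. To bound its size, put $\Delta=k^{-\gamma/20}$. In this range of $z_i$, (A.2) shows that increasing $|z_i|$ by $\Delta$ raises $s_i$ by at least $i\mu^2\Delta^2/8>3\Lambda$.

Given the other scores, $s_i$ is largest when $|z_i|$ exceeds some threshold $t\ge0$. Membership in $S_i$ therefore implies $t-\Delta\le|z_i|\le4\sqrt{\ln k}$. On this range a shift by $\Delta$ changes the Gaussian density by a factor $1+o(1)$. So a sample belongs to $S_i$ with probability at most $(1+o(1))p_i$.

Since $\sum_{i\in I}i=(1-2\gamma+o(1))k^2/2$ and $N\sim n$, Chernoff's bound gives, w.h.p.,

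$$|S_i|\le(1-12\gamma)Ni\log_2k\qquad(i\in I). \tag{A.4}$$

Also, w.h.p. at most $2k^{-1/3}A$ samples have $s_{\max}<s_*$.

**Step 2: Fitting most signs for every labeling.** Condition on all $z^a$, with (A.4) holding. Fix $i$ and a labeling of $S_i$. Start with $V=V_0$ and visit the samples of $S_i$ in order. If the conclusion of Lemma 4 holds for $(v^a,\zeta^a)$ with $\theta=\mu z_i^a$, replace $V$ by $V^+$ or $V^-$ according to $O^a$. Otherwise skip the sample.

Because $1/2-\gamma\ge2^{-1-4\gamma}$, at every stage

$$\pi(V)\ge2^{-1-(1+4\gamma)|S_i|}\ge k^{-(1-7\gamma)Ni}.$$

The current set $V$ depends only on earlier samples. Each skip therefore has conditional probability at most $e^{-k^{\gamma/4}}$.

Put $B=nk\log_2k\ge|S_i|$ and $D=\lceil2Bk^{-\gamma/4}\rceil$. Take a union bound over $i$, over labelings of $S_i$, and over sets of $D$ skipped samples. The failure probability is at most

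$$k\,4^Be^{-Dk^{\gamma/4}}\le k(4/e^2)^B\to0.$$

The final set $V$ is nonempty. Hence, w.h.p., for every labeling and every $i$ there is $U_i\in V_0$ such that

$$O^a\prod_jY_{ij}(x^a)>0\quad\text{and}\quad\min_j|Y_{ij}(x^a)|>\omega$$

for all but $D$ samples of $S_i$.

**Step 3: Properties of the inputs.** Call a sample *typical* if the following hold for every $i\in I$:

- $|z_i|\le4\sqrt{\ln k}$, and $k^{-8}\le|\mu z_i+v_j|\le\sqrt k$ for all $j\le i$;
- at most $k^{1-\gamma/2}$ indices $j\le i$ have $|\mu z_i+v_j|\le k^{-\gamma/2}$;
- $\bigl|\sum_{j\le i}\ln|\mu z_i+v_j|-i\psi(\mu z_i)\bigr|\le k^{3/4}$.

A sample is atypical with probability at most $k^{-5}$. For the first two conditions, use Gaussian tails, the bound $0.4$ on the Gaussian density, and Hoeffding's inequality. For the third, condition on $z_i$ with $|z_i|\le4\sqrt{\ln k}$. The centered sum has $32$nd moment $O(k^{16}\ln^{32}k)$ by the Marcinkiewicz–Zygmund inequality, and Markov's inequality applies. Thus w.h.p. at most $n$ samples are atypical.

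Put $m_0=\lfloor n/\ln^2k\rfloor$. W.h.p., whenever $|G|\le m_0$ and $a\notin G$, the distance from $\xi^a$ to the span of the $\xi^{a'}$, $a'\in G$, lies in $[\sqrt n/2,2\sqrt n]$. Indeed, each pair $(a,G)$ fails with probability $e^{-\Omega(n)}$, and there are at most $A(eA/m_0)^{m_0}=e^{o(n)}$ pairs.

Fix inputs with all the preceding properties and the property in Lemma 3. Fix any labeling and its matrices $U_i$. If $m\ge1$ samples have $\|U_i\zeta^a\|^2>k^{1+\gamma/6}$, then Lemma 3, applied to each row, gives

$$mk^{\gamma/6}\le96\bigl(n+m\ln(eA/m)\bigr).$$

This forces $m<nk^{-\gamma/12}$. Declare these samples, for every $i$, and all atypical samples *exceptional*.

**Step 4: Correcting the skipped signs.** For each $i$, add a common bias $\beta_i\in[-\omega,\omega]$ to the $Y_{ij}$. This preserves the signs secured in Step 2. By averaging over $\beta_i$, we may arrange that all but $Ak\omega$ samples satisfy $\min_j|Y_{ij}+\beta_i|\ge\omega^2$. Declare the others exceptional.

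At most $D$ samples of $S_i$ have $O^a\prod_j(Y_{ij}+\beta_i)<0$. Split them into exactly $r=\lceil k^{1-\gamma/5}\rceil$ possibly empty groups of size at most $m_0$.

For a group $G$, project an $N(0,I_n/n)$ vector onto the orthogonal complement of $\{\xi^a:a\in G\}$, and let $\ell(\xi)$ be the resulting linear form. It vanishes on $G$. At every other sample it is centered Gaussian with standard deviation in $[1/2,2]$, so $2k^{-6}\le|\ell|\le k$ fails with probability at most $4k^{-6}$. By Markov's inequality, we can choose $\ell$ of norm at most $2$ with at most $8Ak^{-6}$ failures. Declare these samples exceptional.

The product $(\ell-k^{-6})(\ell+k^{-6})$ equals $-k^{-12}$ on $G$. It lies in $[k^{-12},k^2]$ at all other nonexceptional samples. Let $Q_i$ be $\prod_j(Y_{ij}+\beta_i)$ multiplied by these $r$ pairs of factors. It has $i+2r$ factors, each with weight norm at most $3$. Its sign is correct at every nonexceptional sample of $S_i$.

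The total number of exceptional samples is at most

$$n+nk^{1-\gamma/12}+Ak^2\omega+8Akr\,k^{-6}\le2nk^{1-\gamma/12}.$$

**Step 5: Controlling the magnitudes.** Fix a nonexceptional sample and $i\in I$, and put $e_j=\delta\langle u_{ij},\zeta\rangle+\beta_i$. The bound on $\|U_i\zeta\|$ shows that at most $4k^{1-\gamma/2}$ indices have $|e_j|>k^{-2\gamma/3}$.

By typicality, all but $5k^{1-\gamma/2}$ indices therefore satisfy $|e_j|\le k^{-\gamma/6}|\mu z_i+v_j|$. For these, adding $e_j$ changes $\ln|\mu z_i+v_j|$ by at most $2k^{-\gamma/6}$. For each remaining index the perturbed factor has modulus in $[\omega^2,k]$, so the change is at most $5k^{\gamma/4}$. Consequently,

$$\bigl|\ln|Q_i|-i\psi(\mu z_i)\bigr|\le k^{3/4}+2k^{1-\gamma/6}+25k^{1-\gamma/4}+12r\ln k\le\Lambda.$$

Define

$$f=\sum_{i\in I}e^{b_i-s_*+2\Lambda}Q_i.$$

The orders $i+2r$ are distinct and at most $(1-\gamma/2)k$, so $f$ is an RPNN of the required order.

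At a nonexceptional sample $a$, every term with $a\in S_i$ has the correct sign. The term with the largest score is one of these, and has modulus at least $e^{s_{\max}-s_*+\Lambda}$. Every term with $a\notin S_i$ has modulus at most $e^{s_{\max}-s_*}$. Thus

$$O^af(x^a)\ge e^{s_{\max}-s_*}(e^\Lambda-k),$$

which proves (a) and (b).

Finally, distribute each coefficient equally among its $i+2r$ factors. By (A.3), every weight norm is at most

$$3\exp\Bigl(\frac{2\Lambda-i\psi(\mu\sqrt{\ln k})}{i+2r}\Bigr)\le\frac{C_\varepsilon}{\sqrt{\ln k}}.$$

Here we used $\psi(\theta)\ge\ln\theta-O(1)$, $\Lambda=o(i)$ and $r\ln\ln k=o(i)$. This proves (c). □

### C. PROOFS OF THE THEOREMS

*Proof:* **Theorem 1 (i):** By adding samples, we may take $A$ as in Lemma 5. Almost surely, any $n+1$ of the $x^a$ are linearly independent. For a group $G$ of at most $n$ samples, there is then an affine function $\ell$ vanishing on $G$ and at no other sample. There is also an affine function $\ell'$ equal to the labels on $G$.

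For small $t>0$, the function $\ell^2f+t\ell'$ has the correct sign on $G$ and wherever $f$ had it. It is an RPNN of order two greater: block $i$ moves to position $i+2$, and $t\ell'$ becomes block $1$.

Start with the network of Lemma 5. After at most $\lceil2k^{1-\gamma/12}\rceil$ such operations every sign is correct, and the order is at most $k$.

**Theorem 1 (ii):** Each $f_w(x^a)$ is a polynomial of degree at most $k$ in $W$ variables. By Lemma 1, the number of stored labelings is at most

$$(8ekA/W)^W\le2^{A(1/(1+\varepsilon)+o(1))}\le2^{A(1-\varepsilon/3)}.\qquad\square$$

*Proof:* **Theorem 2 (i):** Work on the event of Lemma 3. Let

$$T_i=\Bigl\{x:\frac1i\sum_j|\langle w_{ij},x\rangle|>\frac12\Bigr\}.$$

Outside $T_i$, the arithmetic–geometric mean inequality gives $|P_i|\le2^{-i}$. If $T_i$ contains $m\ge1$ training inputs, the Cauchy–Schwarz inequality and Lemma 3 give

$$m\le96\rho_i^2\bigl(n+m\ln(eA/m)\bigr). \tag{A.5}$$

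Suppose that block $i$ is light and $\rho_i>0$. If $m>n\rho_i$, then

$$1\le96\rho_i+96\rho_i^2\ln(e\kappa/\rho_i)\le192\rho_i+0.24,$$

which is false for large $\kappa$. Hence $m\le n\rho_i$.

The average defining $T_i$ is $\rho_i$-Lipschitz in $\xi$ and has mean at most $\rho_i$. Gaussian concentration gives $\mathbb P(T_i)\le e^{-1/(32\rho_i^2)}\le\rho_i/\kappa$.

The union of the $T_i$ over light blocks thus has empirical and Gaussian measure at most $R(w)/\kappa$. Outside it, $|f_w-f_{\bar w}|\le\sum_{i>2L}2^{-i}\le1/\kappa$. Both squared losses take values in $[0,2]$ and are $2$-Lipschitz in $f$. This proves (i).

**Theorem 2 (ii):** Let $\mathcal F_K$ consist of the RPNNs whose nonzero blocks have at most $K$ summing units in total. There are at most $2^K$ choices of these blocks. Each choice has degree at most $K$ in at most $(n+1)K$ weights.

For $1\le K\le\kappa$ and any $M\ge2A$ pairs $(x_l,t_l)$, Lemma 1 gives

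$$\#\bigl\{(\operatorname{sgn}(f(x_l)-t_l))_{l\le M}:f\in\mathcal F_K\bigr\}\le(44M/n)^{2nK}. \tag{A.6}$$

Use the thresholds $g^{-1}(j/\kappa)$, for integers $|j|<\kappa$, at each of $A$ inputs. Two networks with the same sign vector have outputs within $1/\kappa$ at these inputs. So $\mathcal N(u)\le(132\kappa^2)^{2nK}\le e^{5nKL}$ for $u>1/\kappa$.

Apply Lemma 2 with $t=C_0KL/\kappa$ and $C_0=6\cdot2568$. The failure probabilities are at most $14e^{-nKL}$, and their sum tends to zero. Hence, w.h.p.,

$$\mathcal G\le2(\mathcal L-\mathcal L_0)+C_0KL/\kappa\quad\text{on }\mathcal F_K,\text{ for every }K\ge1. \tag{A.7}$$

For $K>\kappa$ this is automatic, since $\mathcal G,\mathcal L_0\le2$. Apply (A.7) to $\bar w$, and use (III.2) and part (i). □

*Proof:* **Theorem 3 (i):** Let $k_0$ be the least order for which the sample size in Lemma 5, with $\varepsilon=1/2$, is at least $A$. This size is at most $2A$. Moreover, $k_0^2=\Theta(\kappa/L)$ and $\ln k_0=\Theta(L)$. By A3 and A4, we have $k_0\to\infty$, $k_0=o(n)$ and $k_0\le k$.

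Add samples and apply Lemma 5 at order $k_0$. Part (c) gives

$$R(w)=O\bigl(k_0^2/\sqrt{\ln k_0}\bigr)=O(\kappa/L^{3/2}).$$

Part (b) gives $\mathcal L(w)\le12k_0^{-1/3}+(1-\tanh k_0)^2\le\kappa^{-1/7}$.

**Theorem 3 (ii):** Here $F=0$ and $\mathcal L_0=1/2$. Since $\mathcal G\ge0$, Theorem 2(ii) gives $C_1(R(w)L^{3/2}+L^3)\ge\kappa/2$, and $L^3=o(\kappa)$.

**Theorem 3 (iii):** Let the nonzero block have order $i$. By (A.7), $i\ge\kappa/(2C_0L)$. Outside $T_i$ each sample has loss at least $(1-2^{-i})^2/2\ge0.4$. Hence $T_i$ contains at least $A/3$ samples, and (A.5) bounds $\rho_i$ below by an absolute constant. The claim follows from $R(w)\ge i\rho_i$. □

*Proof:* **Theorem 4 (i):** Since $\|z\|\le h(z)\le\|z\|+\alpha/2$, Assumption A3 gives

$$R(w)\le\sum_{i,j}h(w_{ij})\le R(w)+1. \tag{A.8}$$

By Theorem 2(ii), $\lambda\ge C_1\lambda_*$ and $E(w)\le E(w^*)$,

$$\mathcal G(w)+\frac\lambda AR(w)\le2(\mathcal L(w^*)-\mathcal L_0)+\frac{2\lambda}A(R(w^*)+1)+\frac{C_1L^3}\kappa.$$

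The difference $\mathcal L(w^*)-\mathcal L_0$ is an average of independent variables bounded by $2$ in modulus. They have mean $\mathcal G(w^*)$ and second moment at most $8\mathcal G(w^*)$. By Bernstein's inequality, the average is at most $2\mathcal G(w^*)+O(1/\kappa)$ with probability at least $1-e^{-n}$. This proves (i).

**Theorem 4 (ii):** Theorem 3(i) covers all labelings, so it applies even though the labels now depend on the inputs. Compare a global minimizer $w$ with the network it provides. Using (A.8) and $\lambda\ge n$,

$$E(w)\le n\kappa^{6/7}+\lambda(C_2\kappa L^{-3/2}+1)\le2C_2\lambda\kappa L^{-3/2}.$$

It follows that $\mathcal L(w)\le2C_2\lambda/\lambda_*$ and $R(w)\le2C_2\kappa L^{-3/2}$. By (III.2), $K(w)\le K_0:=\lfloor41C_2\kappa/L\rfloor$. By Theorem 2(i), pruning changes $\mathcal L$ and $\mathcal G$ by $o(1)$.

Take $c_\nu\le\nu/(48C_2)$. Then $\mathcal L(\bar w)\le\nu/12$, while w.h.p. $\mathcal L_0\ge\nu/3$. Inequality (A.7) gives $K(w)\ge\nu\kappa/(2C_0L)$.

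It remains to bound $\mathcal G$ from below. The triangle inequality in the empirical norm gives

$$\frac1{2A}\sum_a\bigl(g(f_{\bar w}(x^a))-F(x^a)\bigr)^2\ge\frac\nu{12}.$$

Put $T(f)=\{x:(g(f(x))-F(x))^2>\nu/12\}$. Each squared difference is at most $4$, so $T(f_{\bar w})$ contains at least $\nu A/48$ training inputs.

We claim that there is an integer $J=J(\nu)$ such that, w.h.p., every $T(f)$ with $f\in\mathcal F_{K_0}$ containing this many training inputs has Gaussian measure at least $1/(2J)$. We use the second-sample argument of [22], with $JA$ additional independent inputs. If a set violates the claim, then with probability at least $1/2$ it contains at most $A$ additional inputs, and hence at most $2A$ pooled inputs.

Condition on the pooled sample. Membership in $T(f)$ is determined by at most two thresholds for $f$ at each input. By (A.6), the number of subsets cut out is at most

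$$\bigl(88(J+1)\kappa\bigr)^{2nK_0}\le e^{164C_2A},$$

once $\kappa\ge88(J+1)$. The training inputs form a uniformly random $A$-subset of the pool. A fixed subset of size at most $2A$ contains at least $\nu A/48$ of them with probability at most $4^A(J+1)^{-\nu A/48}$.

The claim therefore fails with probability at most

$$2\bigl(4e^{164C_2}(J+1)^{-\nu/48}\bigr)^A,$$

which tends to zero for a sufficiently large $J=J(\nu)$. Thus $\mathcal G(\bar w)\ge\nu/(48J)$, and $\mathcal G(w)\ge\nu/(96J)$. Decreasing $c_\nu$ completes the proof. □
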